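# The memory cost of fast membership tests for noisy Gaussian vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory vector summarizes $n$ vectors so that one can test whether a query is correlated with one of them. The test reads the whole summary, whereas a Bloom filter, which handles exact queries only, reads a few bits. We prove that this difference is inherent.

The stored vectors are independent standard Gaussians, a positive query has fixed correlation $\alpha\in(0,1)$ with one of them, and the test has access to the summary only. For false positive probability $n^{-\varphi}$ and vanishing false negative probability, any data structure that reads $n^{1-\sigma}$ bits per query, with $0\le\sigma<1$ and $\sigma\le\varphi/3$, needs
$$\big(\alpha^{-2}\varphi+(\alpha^{-2}-1)\,\sigma-o(1)\big)\,n\log_2 n\quad\text{bits.}$$
The bound holds in the unrestricted cell-probe model. In high dimension, the first term is the smallest possible size, and clustered memory vectors attain the second term within a factor $\alpha^{-2}$ when $\sigma<\alpha^2$. They attain both terms when the cost of a query is measured by communication. For fixed $\alpha$ and fixed nontrivial error probabilities, we also show that every summary of $O(n)$ bits needs $n^{\Omega(1)}$ probes.

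## 1 Introduction

We study how quickly a compact summary of a set of vectors can tell whether a query resembles one of them. Iscen, Furon, Gripon, Rabbat and Jégou [1] built a search architecture on this test. They summarize each group of vectors by a *memory vector*, and show that assigning similar vectors to the same group improves the search. Their method trades memory against query complexity. This leaves open whether the trade-off comes from their design or from the problem itself.

For exact queries there is essentially no trade-off. Bloom filters [2] and their successors [3] approach the minimal size with very few probes. Distance-sensitive filters were introduced by Kirsch and Mitzenmacher [4], and the lower bounds in [5], [6] concern their size when false negatives are forbidden. Closest to our question, Gheisari, Furon and Amsaleg [7] compare dense aggregation with sparse, Bloom-like aggregation. Among coordinatewise schemes, they find that the dense one wins unless queries are almost noiseless. These works do not bound the query time of an arbitrary data structure.

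For near neighbor search on random data, the cell-probe bounds of Panigrahy, Talwar and Wieder [8] and of Andoni, Laarhoven, Razenshteyn and Waingarten [9] allow much more memory than ours, but give at most a logarithmic number of probes. The polynomial bounds in these papers apply to restricted classes of data structures. Bounds for succinct structures in the style of Gál and Miltersen [10] become trivial once the redundancy is a constant fraction of the memory.

Our main contribution is a lower bound that holds for every data structure in the Gaussian model. Let the false positive probability be $e^{-\ell}$, with $\ell$ large and false negatives rare. Reading only about $ne^{-L}$ bits, for $L\le\ell/3$, costs about $(\alpha^{-2}-1)L$ extra nats per vector. Hence, for fixed $\alpha$ and polynomially small false positive probability, a summary of asymptotically minimal size needs $n^{1-o(1)}$ probes. The bound remains polynomial when the redundancy is a small constant fraction of the memory. We know of no earlier polynomial bound for this problem in the unrestricted cell-probe model.

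The second contribution is a quantized version of the architecture of [1], which nearly matches this bound in high dimension. The third is a weaker bound that covers every constant number of bits per vector.

Section 2 defines the problem and Section 3 gives the construction. Section 4 states the lower bounds, and Section 5 applies them to three regimes. Section 6 contains the proofs.

## 2 Problem Formulation

Let $\gamma=\mathcal N(0,I_d)$, and let $G$ denote a fresh sample of $\gamma$. The stored vectors $X_1,\dots,X_n$ are independent with law $\gamma$. Fix $\alpha\in(0,1)$ and write
$$p=\alpha^{-2},\qquad \beta=\sqrt{1-\alpha^2}.$$
The query follows one of two laws:

- $\mathcal H_0$: $Y=G$.
- $\mathcal H_1$: $Y=\alpha X_J+\beta G$, with $J$ uniform in $\{1,\dots,n\}$.

This is the Gaussian version of the model of [1]. After normalization the vectors are uniform on the sphere. The cosine under $\mathcal H_1$ fluctuates by $O(d^{-1/2})$ around $\alpha$ instead of being fixed.

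**Filters.** A *filter* maps the stored vectors to a memory $M\in\{0,1\}^B$, and accepts when $Y$ lies in a Borel set $A_M$. Both steps may use a free random seed independent of the data, and unlimited computation. The error probabilities $P_{\rm fp}$ and $P_{\rm fn}$ are averaged over the data, the query and the seed. The *rate* is $R=B\ln 2/n$ nats per vector.

**Query cost.** A filter has *cost* $a\ge0$ if, for each seed, there is a family $\mathcal Q$ of at most $e^a$ Borel sets such that every $A_m$ is a disjoint union of members of $\mathcal Q$. This covers two standard models.

- *Communication.* If the holders of $Y$ and $M$ evaluate the test by exchanging $c$ bits, in any number of rounds, we can take $a=c\ln2$. The family consists of the query sides of the accepting rectangles.
- *Probes.* If the test adaptively reads at most $T$ bits of $M$, with $1\le T\le B$, we can take
$$a=T\ln(2eB/T).\tag{1}$$
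Indeed, to each set of at most $T$ addresses with their contents, associate the queries that read exactly those addresses and accept. A probe of a $w$-bit cell counts as $w$ bits.

**Baseline.** The Gaussian strong data processing inequality [11] states that $I(M;Y)\le\alpha^2I(M;X_J)$ under $\mathcal H_1$. Together with (4) and (5) below, it shows that every filter with $P_{\rm fp}\le e^{-\ell}$ has
$$R\ge p\big((1-P_{\rm fn})\ell-1\big),\tag{2}$$
whatever its cost. We ask how much a fast filter must add to (2).

## 3 Memory vectors

### 3.1 Quantized sum

Split a vector $x$ into $k$ blocks of length $q$. Let $w(x)$ be the unit vector equal to $1/\sqrt k$ at the largest coordinate of each block, and to zero elsewhere. It is stored in $k\log_2q$ bits. We represent a group of vectors by $w(\sum_i x_i)$, a quantized form of the sum construction of [1]. Codes of this shape are familiar from sparse regression coding [12].

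### 3.2 Assignment

Take two disjoint sets of coordinates, and write $x'$ and $x''$ for the corresponding parts of $x$. We assign $X_i$ to the memory unit $c=w(X_i')$. This is a product-code partition, as in [13]. Unit $c$ stores
$$m_c=w\Big(\sum_{i:\,w(X_i')=c}X_i''\Big).$$
A query $y$ selects the units with $c^\top y'\ge\tau_1$, which requires no access to memory. It is accepted if $m_c^\top y''\ge\tau_2$ for some selected unit.

**Theorem 1.** Fix $\varphi\ge0$ and $\sigma\in[0,1)$. Let $n\to\infty$, with $\alpha\ge n^{-o(1)}$ and $0\le\ell=(\varphi+o(1))\ln n$. For all $d\ge d_0$, where $d_0=n^{1-\sigma+o(1)}$, there is a filter with $P_{\rm fp}\le e^{-\ell}$, $P_{\rm fn}\to0$ and
$$R\le p\big(\varphi+(1-\alpha^2)\sigma+o(1)\big)\ln n .$$
It reads at most $n^{1-\alpha^2\sigma+o(1)}$ bits, and it can be evaluated with $n^{1-\sigma+o(1)}$ bits of communication.

## 4 The price of a fast test

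### 4.1 Main bound

**Theorem 2.** There is an absolute constant $C$ such that the following holds for all $n$, $d$, $\alpha\in(0,1)$, $\ell\ge2$ and $L\ge0$. Suppose that a filter has $P_{\rm fp}\le e^{-\ell}$ and that its cost satisfies
$$(a+1)(p\ell)^C\le ne^{-L}.\tag{3}$$
Then $R\ge(1-P_{\rm fn}-C\ell^{-1/3})\,\Phi$ in each of the following cases:

- **(a)** $L\le\ell/3$ and $\Phi=p\ell+(p-1)L$.
- **(b)** $L\le j\ell$ for a real number $j$ with $1\le j<p-1$, and $\Phi=p\ell+(p-1-j)L$.

The proof views $X_J$ as the endpoint of a Brownian path, and the query as its rescaled position at time $\alpha^2$. From a first piece of the path, the test predicts a half-space containing the increment over a second piece. When the cost is small, this half-space has a short description.

If $e^L$ such half-spaces, drawn from the memory alone, covered many stored vectors, they would form a good filter with far fewer than $n$ bits. This is impossible. The two pieces must therefore share about $L$ nats given the memory. We then show that the rest of the path pays for this dependence in proportion to its length.

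### 4.2 Any constant rate

The next bound is weaker, but it needs no assumption on the errors beyond a positive advantage.

**Theorem 3.** Suppose that $\Delta=1-P_{\rm fp}-P_{\rm fn}>0$, and let $k=\lceil 13(R+1)/(\Delta\ln p)\rceil$. Then
$$a+1\ge\alpha^2\,(\Delta^2n/18)^{1/(k+1)} .$$

Fix $\alpha$ and $\Delta$. By (1), a filter of $O(n)$ bits must read $n^{\Omega(1)}$ bits. A filter that reads $(\log n)^{O(1)}$ bits must have rate $\Omega(\log n/\log\log n)$.

## 5 Application to three regimes

Here $n\to\infty$. The lower bounds hold in every dimension, and the upper bounds hold for $d\ge n^2$.

### 5.1 Fixed correlation

**Corollary 1.** Fix $\alpha$, $\varphi>0$ and $\sigma\in[0,1)$ with $\sigma\le\varphi/3$. Require $P_{\rm fp}\le n^{-\varphi}$ and $P_{\rm fn}\to0$.

- With $n^{1-\sigma+o(1)}$ bits of communication, the optimal rate is $(p\varphi+(p-1)\sigma+o(1))\ln n$.
- With $n^{1-\sigma+o(1)}$ bits read, the same rate is necessary. If $\sigma<\alpha^2$, the rate $(p\varphi+p(p-1)\sigma+o(1))\ln n$ is sufficient.

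*Proof.* We may assume $B\le n^{1+o(1)}$, so (1) gives $a=O(T\log n)$. For $\sigma>0$, apply Theorem 2(a) with $L=(\sigma-o(1))\ln n$. For $\sigma=0$, use (2). The upper bounds follow from Theorem 1, applied with $\sigma$ and with $p\sigma$. ∎

In this range, a speed-up by $n^\sigma$ over a full scan thus costs $\Theta(\sigma\log n)$ extra bits per vector, with constants depending on $\alpha$. Both constants tend to zero as $\alpha\to1$, in agreement with the case of exact queries.

### 5.2 Weak correlation

**Corollary 2.** Fix $\sigma\in(0,1)$. Let $n^{-o(1)}\le\alpha^2=O(1/\ln n)$. Require $P_{\rm fn}\to0$ and $P_{\rm fp}\le e^{-\ell}$, where $\ell\to\infty$ and $\ell=o(\ln n)$. With $n^{1-\sigma+o(1)}$ bits of communication, the optimal rate is $(\sigma+o(1))\,p\ln n$. Every filter of rate at most $\sigma p\ln n$ reads at least $n^{1-\sigma-o(1)}$ bits.

*Proof.* Use Theorem 1, and Theorem 2(b) with $j=(\ln n)/\ell=o(p)$ and $L=(\sigma-o(1))\ln n$. For the last claim, apply the lower bound to each fixed $\sigma'\in(\sigma,1)$. ∎

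Here the memory exceeds its minimum, about $p\ell$ nats per vector, by an unbounded factor.

### 5.3 Fixed error probabilities

**Corollary 3.** Fix $\alpha$ with $\alpha^2\le1/3$, and fix $\ell$ above a suitable absolute constant. Every filter with $P_{\rm fp}\le e^{-\ell}$, $P_{\rm fn}\le1/3$ and $R\le p^2\ell/8$ reads $\Omega(n)$ bits. The implied constant depends on $\alpha$ and $\ell$.

*Proof.* Take $j=(p-1)/2$ and $L=j\ell$, so that $\Phi=(p+1)^2\ell/4$ in Theorem 2(b). The conclusion of the theorem would give $R\ge\Phi/2>p^2\ell/8$. Hence (3) fails and $a=\Omega(n)$. Since $B=O(n)$, (1) gives $T=\Omega(n)$. ∎

A single memory vector meets these error requirements at rate $(1+o(1))\,p(\sqrt\ell+\sqrt2)^2$ (Section 6.6). For small $\alpha$, a constant fraction of the memory must therefore be read even when the memory exceeds the minimum by a factor of order $\alpha^{-2}$.

## 6 Analysis

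### 6.1 Information carried by a summary

We use three standard facts. Information is measured in nats, and $D$ denotes relative entropy.

First, let $S$ be a discrete randomized function of $X_1,\dots,X_n$. These vectors are independent and $X_J$ is independent of $J$, so
$$I(S;X_J)\le\frac1n\sum_iI(S;X_i)\le \frac{H(S)}n.\tag{4}$$
By Pinsker's inequality, the laws of $(S,X_J)$ and $(S,G)$ are then within $\sqrt{H(S)/2n}$ in total variation.

Second, for any laws $P_0,P_1$ and any event $E$,
$$P_1(E)\,\ln\frac1{P_0(E)}\le D(P_1\|P_0)+1.\tag{5}$$

Third, if a law $\mu$ has mean $x$ and covariance eigenvalues $\lambda_i$, then
$$D(\mu\|\gamma)\ge\tfrac12\|x\|^2+\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i).\tag{6}$$
In particular, the barycenter $b(A)=\mathbb E[G\mid G\in A]$ satisfies $\|b(A)\|^2\le2\ln(1/\gamma(A))$. Also, writing $D_y=D(\mu\|\mathcal N(y,I))$, we have $\|x-y\|^2\le2D_y$, and therefore
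$$D(\mu\|\gamma)=D_y+y^\top(x-y)+\tfrac12\|y\|^2\le2D_y+\|y\|^2.\tag{7}$$

### 6.2 Barycenters of acceptance regions

The following lemma says that tests of small cost can point in only a few directions. It is related to the Gap-Hamming lower bound [14]. Like Vidick's proof of that bound [15], it uses the fact that a large set has few directions of small variance. We need the dependence on $a$ to be linear, and the dependence on $\ln(1/\gamma(A))$ to be polynomial.

**Lemma 1.** Let $|\mathcal Q|\le e^a$, $h\ge1$ and $0<\delta\le1$. Let $\mathcal A$ be a finite collection of disjoint unions of members of $\mathcal Q$, each of Gaussian measure at least $e^{-h}$. If their barycenters are at pairwise distances greater than $\delta$, then
$$\ln|\mathcal A|=O\big((a+h)(h/\delta^2)^7\big).$$

*Proof.* Let $A$ have an arbitrary law $\pi$ on $\mathcal A$. Put
$$\theta=b(A)-\mathbb Eb(A),\qquad V=V(\pi)=\mathbb E\|\theta\|^2,\qquad \nu=V/2h\le1.$$
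We first show that, if $V>0$, there is a random observation $\xi$ of $A$ such that
$$\mathbb E\big\|\mathbb E[\theta\mid\xi]\big\|^2\ge h\nu^2/2,\qquad I(A;\xi)\le1548\,(a+h)/\nu^5.\tag{8}$$

**A shift with small variance.** Let $\psi(\lambda)=\mathbb E\ln\gamma(A-\lambda\theta)$. Given $A$, let $Y_\lambda$ have law $\mathcal N(\lambda\theta,I)$ conditioned to lie in $A$. Then
$$\psi\le0,\qquad\psi(0)\ge-h,\qquad\psi'(0)=V,\qquad\psi''(\lambda)=\mathbb E\operatorname{Var}(\theta^\top Y_\lambda\mid A)-V.$$
Taylor's formula on $[0,1/\nu]$ gives a point $\lambda$ of this interval with $\psi''(\lambda)\le-2h\nu^2=-\nu V$. Fix this $\lambda$. Then
$$\mathbb E\operatorname{Var}(\theta^\top Y_\lambda\mid A)\le(1-\nu)V.\tag{9}$$
Since $\psi''\ge-V$ everywhere, we also have $-\psi(\lambda)\le h+h/\nu$.

**A first observation.** Let $\rho=\nu/4$. Realize $Y_\lambda$ as $\sqrt{1-\rho}\,G_1+\sqrt\rho\,G_2$, where $(G_1,G_2)$ has law $\gamma\otimes\mathcal N(\lambda\theta/\sqrt\rho,I)$ conditioned on $Y_\lambda\in A$. By (7), the relative entropy of this law to $\gamma\otimes\gamma$, averaged over $A$, is at most
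$$-2\psi(\lambda)+\lambda^2V/\rho\le12h/\nu^2 .$$

Fix a decomposition of each $A$. Let $Q$ be its member containing $Y_\lambda$, and put $\xi_1=(G_2,Q)$. The decomposition is disjoint, so given $(A,\xi_1)$ the vector $G_1$ has law $\gamma$ conditioned on
$$\{g:\sqrt{1-\rho}\,g+\sqrt\rho\,G_2\in Q\}.$$
This law $\mu_{\xi_1}$ depends on $\xi_1$ only. The chain rule, with the uniform reference law for $Q$, gives
$$I(A;\xi_1)+\mathbb E\,D(\mu_{\xi_1}\|\gamma)\le a_1:=a+12h/\nu^2 .$$

Let $\Pi=\Pi(\xi_1)$ project onto the eigenvectors of the covariance of $\mu_{\xi_1}$ with eigenvalue below $1-\rho$. Each such eigenvalue contributes at least $\rho^2/4$ to (6), so $\mathbb E\operatorname{rank}\Pi\le64a_1/\nu^2$. By (9) and the law of total variance,
$$(1-\nu)V\ge(1-\rho)^2\big(V-\mathbb E\|\Pi\theta\|^2\big).$$
Hence $\mathbb E\|\Pi\theta\|^2\ge\nu V/2$.

**A second observation.** Let $\xi_2=\theta+\varsigma G$ with $\varsigma^2=\nu^3V/(256a_1)$, and put $\xi=(\xi_1,\xi_2)$. Then
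$$\mathbb E\|\theta-\Pi\xi_2\|^2=V-\mathbb E\|\Pi\theta\|^2+\varsigma^2\,\mathbb E\operatorname{rank}\Pi\le V-\nu V/4 .$$
The conditional mean of $\theta$ does at least as well, which gives the first part of (8). The second part follows from $I(A;\xi_2\mid\xi_1)\le V/2\varsigma^2=128a_1/\nu^3$.

**Choice of the law.** Put $\nu_0=\delta^2/(16h)$ and $\kappa=h\nu_0^7/(3096(a+h))$. Let $\pi_0$ be uniform on $\mathcal A$, and let $\pi$ minimize $V(\pi)+\kappa D(\pi\|\pi_0)$. Comparing $\pi$ with its posteriors given $\xi$, and averaging, yields
$$\mathbb E\big\|\mathbb E[\theta\mid\xi]\big\|^2\le\kappa\, I(A;\xi).$$
By (8), this forces $\nu\le\nu_0$, that is, $V\le\delta^2/8$.

Thus $\|\theta\|<\delta/2$ with probability at least $1/2$. Only one member of $\mathcal A$ can satisfy this inequality, so $\pi$ has an atom of mass at least $1/2$. It follows that $D(\pi\|\pi_0)\ge\frac12\ln|\mathcal A|-\ln2$. On the other hand, $\kappa D(\pi\|\pi_0)\le V(\pi_0)\le2h$. The lemma follows. ∎

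### 6.3 Extrapolating a likelihood ratio

Fix the seed. We define two laws for the memory $M$ and a path $(W_t)_{0\le t\le1}$ in $\mathbb R^d$.

- Under $P_0$, the memory has its usual law and $W$ is an independent Brownian motion.
- Under $P_1$, we take $W_1=X_J$ and complete the path by an independent Brownian bridge.

The density $dP_1/dP_0$ is a function of $(M,W_1)$, and $D(P_1\|P_0)\le R$ by (4). With $s=\alpha^2$, the pair $(M,W_s/\alpha)$ has under $P_i$ the law of $(M,Y)$ under $\mathcal H_i$. We write
$$\Gamma(\theta,z)=\theta^\top z-\tfrac12\|\theta\|^2,\qquad\text{so that}\qquad \mathbb E\,e^{\Gamma(\theta,G)}=1 .$$

The next lemma turns evidence found on one piece of the path into a linear test on another piece. It is built on the Föllmer drift; see Lehec [16].

**Lemma 2.** Let $0<\eta<1$. Let $I,I'\subset[0,1]$ be non-overlapping intervals of positive lengths $r$ and $kr$. Let $(\omega_t)_{t\le r}$ be the increment path on $I$, and let $Z$ be the increment over $I'$ divided by $\sqrt{kr}$. Let $\mathcal G$ be generated by $M$ and the increments outside $I\cup I'$.

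Let $F\ge0$ be a bounded function of $(\mathcal G,\omega)$ with $\mathbb E_0[F\mid\mathcal G]\le1$. Represent the martingale $N_t=\mathbb E_0[1+F\mid\mathcal G,\omega_{\le t}]$ as $dN_t=N_t\,u_t^\top d\omega_t$, and put
$$\theta=(1-\eta)\sqrt{k/r}\int_0^ru_t\,dt .$$
Then $\theta$ is a function of $(\mathcal G,\omega)$, and with $P_1$-probability at least $1-\eta$,
$$\Gamma(\theta,Z)\ge(1-\eta)\,k\ln F-2(k+1)\eta^{-2}.$$

*Proof.* Put $U_t=\int_0^tu$ and $V=\int_0^r\|u_t\|^2dt$, so that $\|U_r\|^2\le rV$. Since $N_0\le2$, Itô's formula gives
$$\int_0^ru_t^\top d\omega_t-V/2=\ln(N_r/N_0)\ge\ln F-1.\tag{10}$$

Condition on $\mathcal G$ and on $S=\omega_r+\sqrt{kr}\,Z$. These determine $dP_1/dP_0$, so the two conditional laws coincide. Under this common law, $\omega$ is the beginning of a Brownian bridge of length $r'=(1+k)r$ ending at $S$. Hence
$$d\omega_t=D_t\,dt+d\tilde\omega_t,\qquad D_t=\frac{S-\omega_t}{r'-t},\qquad dD_t=-\frac{d\tilde\omega_t}{r'-t},$$
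where $\tilde\omega$ is a Brownian motion. The drift is continuous on $[0,r]$, so this enlargement of the filtration does not change the stochastic integral in (10). Integration by parts gives
$$\int_0^ru_t^\top d\omega_t=U_r^\top D_r+\int_0^r\Big(u_t+\frac{U_t}{r'-t}\Big)^{\!\top}d\tilde\omega_t .$$

The last integral has quadratic variation $V+\|U_r\|^2/(kr)\le(1+1/k)V$. Apply Markov's inequality to its exponential supermartingale with parameter $\eta k/(k+1)$. With probability at least $1-\eta$, the integral is at most $\eta V/2+(1+1/k)\eta^{-2}$. Since $D_r=Z/\sqrt{kr}$, (10) then yields
$$\frac{U_r^\top Z}{\sqrt{kr}}-(1-\eta)\frac{\|U_r\|^2}{2r}\ge\ln F-1-(1+1/k)\eta^{-2}.$$
Multiplying by $(1-\eta)k$ proves the claim. ∎

### 6.4 Proof of Theorem 2

Put
$$\eta=\ell^{-1/3},\qquad\ell'=(1-\eta)\ell,\qquad L'=(1-8\eta)L,$$
and note that $\eta^{-2}=\eta\ell$. We may assume $\eta\le1/100$ and $R\le\Phi\le2p^2\ell$, since otherwise the claim is trivial for $C\ge100$.

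Replace $A_m$ by the empty set whenever $\gamma(A_m)>e^{-\ell'}$. By Markov's inequality, this adds at most $e^{-\eta\ell}\le\eta$ to the false negative probability. Then fix a seed for which this probability is at most $P_{\rm fn}+\eta$.

In case (a), set $r=s/2$ and $j=1$. In case (b), set $r=s$. Divide $[0,1]$ into consecutive intervals $I_1,I_2,I_3$ of lengths $r$, $jr$ and $kr$. Thus $k=2(p-1)$ in case (a), and $k=p-1-j$ in case (b). Let $\omega$ be the path on $I_1$, and let $Z$ and $Z'$ be the normalized increments over $I_2$ and $I_3$.

Let $E$ be the acceptance event $\{W_s/\alpha\in A_M\}$, and define
$$F=F(M,\omega)=e^{\ell'}P_0(E\mid M,\omega).$$
Then $F\le e^{\ell'}$ and $\mathbb E_0[F\mid M]\le1$. Let $\theta(M,\omega)$ be the vector that Lemma 2 gives for $F$ and $(I_1,I_2)$.

#### 6.4.1 The predicted direction has a short description

Fix $\omega$. For $t<r$, let
$$A_{m,t}=\{g:\omega_t+\sqrt{s-t}\,g\in\alpha A_m\},\qquad x=\gamma(A_{m,t}).$$
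Then $N_t=1+e^{\ell'}x$. Differentiating in $\omega_t$ gives
$$u_t=\frac{v_m(t)}{\sqrt{s-t}},\qquad v_m(t)=\frac{e^{\ell'}x}{1+e^{\ell'}x}\,b(A_{m,t}),$$
with $v_m(t)=0$ if $x=0$. By (6),
$$\|v_m(t)\|\le\min(1,e^\ell x)\sqrt{2\ln(1/x)}\le\sqrt{2\ell}.\tag{11}$$
Thus $\theta(m,\omega)=c_0\,\mathbb E_\tau v_m(\tau)$, where $\tau$ has density proportional to $(s-t)^{-1/2}$ on $[0,r]$, and $c_0\le2\sqrt{js/r}\le3\sqrt p$. In particular, $\|\theta\|\le5\sqrt{p\ell}$.

Let $\delta_1=(p\ell)^{-3}$ and fix $t$. If $x<e^{-2p\ell}$, then $\|v_m(t)\|\le\delta_1$ by (11). The remaining sets $A_{m,t}$ are disjoint unions of members of one affine image of $\mathcal Q$. Apply Lemma 1 to a maximal $\delta_1$-separated set of their barycenters, with $h=2p\ell$, and discretize the scalar factor in $v_m(t)$. This covers all the vectors $v_m(t)$ by $e^{a_2}$ balls of radius $2\delta_1$, where $a_2=(a+1)(p\ell)^{O(1)}$.

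We pass to the average over $\tau$ by Maurey's sampling argument. Draw $n_1=\lceil4\ell/\delta_1^2\rceil$ independent copies of $\tau$. For each $m$, the empirical mean of $v_m$ is within $\delta_1$ of its expectation with probability at least $1/2$. When this happens, $\theta(m,\omega)$ is within $3c_0\delta_1$ of one of $e^{n_1a_2}$ points that do not depend on $m$.

Put $\delta=(p\ell)^{-2}\ge6c_0\delta_1$, and consider a set of values $\theta(m,\omega)$ at pairwise distances greater than $\delta$. Some draw succeeds for half of them, and these are close to distinct points. The set therefore has at most $2e^{n_1a_2}$ elements.

Choose a maximal such set greedily, in a fixed order of the memories, and round $\theta$ to it. We obtain a measurable $\hat\theta(m,\omega)$ with $\|\hat\theta-\theta\|\le\delta$. For each $\omega$, it takes at most $e^{a_3}$ values, where
$$a_3=(a+1)(p\ell)^{O(1)}.$$

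Rounding loses little. The event $(\theta-\hat\theta)^\top Z>1$ has $P_0$-probability at most $e^{-1/(2\delta^2)}$. By (5), its $P_1$-probability is at most $2\delta^2(R+1)\le\eta$. Also $\|\hat\theta\|^2-\|\theta\|^2\le2$. Combining this with Lemma 2, and using $\ln F\le\ell$ and $j\ge1$, we get
$$\Gamma(\hat\theta,Z)\ge j(\ln F-6\eta\ell)\tag{12}$$
with $P_1$-probability at least $1-2\eta$.

#### 6.4.2 Independent predictions rarely succeed

Define
$$H(m,\omega)=\{z:\Gamma(\hat\theta(m,\omega),z)\ge L'+\eta\ell\},\qquad f_m(z)=\mathbb E_\omega\big[F(m,\omega)\,\mathbf 1_{z\in H(m,\omega)}\big],$$
where $\mathbb E_\omega$ averages over a Brownian path. Markov's inequality gives $\gamma(H(m,\omega))\le e^{-L'-\eta\ell}$. We claim that
$$P_1\big(f_M(Z)\ge e^{-L'}\big)\le3\eta.\tag{13}$$

Draw a pool of $n_2=\lceil e^{\ell'+L'}/\eta\rceil$ Brownian paths $\omega^i$, independent of everything else. Keep each index $i$ independently with probability $e^{-\ell'}F(M,\omega^i)$. Let $S$ list the kept indices together with their vectors $\hat\theta(M,\omega^i)$.

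Each index is kept with overall probability at most $e^{-\ell'}$. The entropy of $S$ given the pool is therefore at most
$$n_2e^{-\ell'}(\ell+1+a_3)\le2e^L(\ell+1+a_3)/\eta\le2\eta^2n .$$
The last step is assumption (3), with $C$ large enough.

Let $\mathcal U$ be the union of the kept sets $H(M,\omega^i)$. It is determined by $S$ and the pool, and $\mathbb E\gamma(\mathcal U)\le2e^{-\eta\ell}/\eta\le\eta$. Under $P_1$, the vector $Z$ has law $\gamma$ and is obtained from $X_J$ with independent noise. Applying (4) and Pinsker's inequality conditionally on the pool gives
$$P_1(Z\in\mathcal U)\le2\eta .$$

On the other hand, suppose that $f_M(Z)\ge e^{-L'}$. Given $(M,Z)$, each index independently is kept and covers $Z$ with probability at least $e^{-\ell'-L'}$. Hence $Z\in\mathcal U$ with probability at least $1-e^{-1/\eta}\ge2/3$. This proves (13).

#### 6.4.3 Adding up the evidence

Define
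$$F_1=e^{L'}F\,\mathbf 1_{Z\in H(M,\omega)}\,\mathbf 1_{f_M(Z)<e^{-L'}} .$$
By the definition of $f_M$, its $P_0$-mean given $M$ and the increments on $I_2$ is at most $1$. Lemma 2 applied to $F_1$ and $(I_1,I_3)$ gives a vector $\theta_1$.

In case (a), also define $F_2=e^{\ell'}\mathbf 1_E/(1+F)$. Its $P_0$-mean given $(M,\omega)$ is at most $1$. Lemma 2 applied to $F_2$ and $(I_2,I_3)$ gives a vector $\theta_2$.

Each $\theta_i$ depends only on $M$ and the path on $I_1\cup I_2$. With $P_1$-probability at least $1-\eta$,
$$\Gamma(\theta_i,Z')\ge(1-\eta)k\ln F_i-2(k+1)\eta\ell.\tag{14}$$
Let $E^*$ be the event that $E$, (12) and the inequalities (14) hold, and that $f_M(Z)<e^{-L'}$. Then $P_1(E^*)\ge1-P_{\rm fn}-8\eta$.

**Case (a).** We claim that, on $E^*$,
$$\max(\ln F_1,\ln F_2)\ge(\ell+L)/2-9\eta\ell .\tag{15}$$

- If $\ln F\ge L+7\eta\ell$, then $Z\in H(M,\omega)$ by (12). Hence $\ln F_1+\ln F_2\ge L'+\ell'-1\ge\ell+L-5\eta\ell$.
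- Otherwise $\ln F_2\ge\ell-L-9\eta\ell$. Since $L\le\ell/3$, we have $\ell-L\ge(\ell+L)/2$.

This proves (15). Now put
$$\Lambda=e^{\ell'}\mathbf 1_E\cdot\tfrac12\big(e^{\Gamma(\theta_1,Z')}+e^{\Gamma(\theta_2,Z')}\big).$$
Integrating over $Z'$ first shows that $\mathbb E_0\Lambda\le1$. On $E^*$, (14) and (15) give
$$\ln\Lambda\ge\ell+(p-1)(\ell+L)-26\eta p\ell\ge(1-26\eta)\Phi .$$

**Case (b).** Here $F=e^{\ell'}\mathbf 1_E$. On $E^*$, (12) gives
$$\Gamma(\hat\theta,Z)\ge(1-7\eta)j\ell\ge L'+\eta\ell .$$
Thus $Z\in H(M,\omega)$ and $\ln F_1=\ell'+L'$. Put
$$\Lambda=F\,e^{\Gamma(\hat\theta,Z)}\,e^{\Gamma(\theta_1,Z')} .$$
Integrating over $Z'$, then $Z$, then $\omega$ shows that $\mathbb E_0\Lambda\le1$. On $E^*$,
$$\ln\Lambda\ge(1-9\eta)\big(\ell+j\ell+k(\ell+L)\big)-2\eta p\ell\ge(1-11\eta)\Phi .$$

In both cases, Markov's inequality gives $P_0(E^*)\le e^{-(1-26\eta)\Phi}$. By (5),
$$R+1\ge(1-P_{\rm fn}-8\eta)(1-26\eta)\Phi .$$
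Since $\eta\Phi\ge1$, we conclude that $R\ge(1-P_{\rm fn}-35\eta)\Phi$. ∎

### 6.5 Proof of Theorem 3

We combine the path sampling of [8] with hypercontractivity. Fix a seed with advantage at least $\Delta$. Let $\mathsf T$ be the noise operator $\mathsf Tf(x)=\mathbb Ef(\alpha x+\beta G)$, and put $g_m=\mathsf T\mathbf 1_{A_m}$. Then
$$\mathbb E\,g_M(X_J)-\mathbb E\,g_M(G)\ge\Delta .$$

Let $\Pi_k$ project onto polynomials of degree at most $k$ in $L^2(\gamma)$. The operator $\mathsf T$ multiplies Hermite polynomials of degree $i$ by $\alpha^i$. Gaussian hypercontractivity [17] gives, for $q\ge2$,
$$\|\Pi_kf\|_2\le(q-1)^{k/2}\|f\|_{q/(q-1)} .$$

Given $m$, draw a Gaussian point. If it falls in a member $Q$ of the decomposition of $A_m$, put $f=\mathbf 1_Q/\gamma(Q)$. Otherwise put $f=0$. Then $\mathbb Ef=\mathbf 1_{A_m}$ almost everywhere. With $q=a+2$, Hölder's inequality gives
$$\mathbb E\|\Pi_kf\|_2^2\le(a+1)^k\sum_Q\gamma(Q)^{1-2/q}\le e^2(a+1)^k,$$
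where the sum runs over the decomposition.

Let $\hat g$ be the average of $N=\lceil e^2(p(a+1))^k\rceil$ independent copies of $\mathsf T\Pi_kf$, clipped to $[0,1]$. The squared bias and the variance of this average are each at most $p^{-k}$, so $\mathbb E\|g_m-\hat g\|_2^2\le2p^{-k}$.

At an independent Gaussian point, the event $|g_M-\hat g|>\Delta/8$ thus has probability at most
$$128\,p^{-k}/\Delta^2\le e^{-8(R+1)/\Delta}\le\Delta/8 .$$
By (4) and (5), its probability at $X_J$ is also at most $\Delta/8$. Hence $\hat g$ has advantage at least $\Delta/2$.

The function $\hat g$ has entropy at most $N(a+1)$. By (4) and Pinsker's inequality, $N(a+1)\ge\Delta^2n/2$. Since $N\le9(p(a+1))^k$, we obtain $(p(a+1))^{k+1}\ge\Delta^2n/18$. ∎

### 6.6 Proof of Theorem 1

Let the block length $q$ be a power of two in $[\ln n,2\ln n]$. Let $\mu$ be the expected maximum of $q$ independent standard Gaussians. Then $\mu^2\le2\ln q$ and $\mu^2=(2-o(1))\ln q$. For a standard Gaussian vector $S$ with $k$ blocks, $w(S)^\top S$ has mean $\mu\sqrt k$. It is a $1$-Lipschitz function of $S$, so its variance is at most $1$.

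**Parameters.** The part $x'$ has $k_1=\lfloor\sigma\ln n/\ln q\rfloor$ blocks, which gives $K=q^{k_1}=n^{\sigma+o(1)}$ units. Put $\zeta=(\ln n)^{1/4}$ and
$$\tau_1=\max(\alpha\mu\sqrt{k_1}-\zeta,\,0),\qquad\tau_2^2=2\ell+2\ln K-\tau_1^2 .$$
If $\tau_1=0$, all units are selected. We have
$$\tau_1^2/2=(\alpha^2\sigma+o(1))\ln n,\qquad\tau_2^2/2=\big(\varphi+(1-\alpha^2)\sigma+o(1)\big)\ln n .$$
Let $\bar n=(1+1/\ln n)\,n/K$. The part $x''$ has $k_2=\lceil p\bar n(\tau_2+\zeta)^2/\mu^2\rceil=n^{1-\sigma+o(1)}$ blocks. The rate $Kk_2\ln q/n$ is then as claimed, and $d_0=q(k_1+k_2)$.

**Hypothesis $\mathcal H_0$.** The two scores of a unit are independent standard Gaussians. Hence $P_{\rm fp}\le Ke^{-\tau_1^2/2}e^{-\tau_2^2/2}=e^{-\ell}$.

**Hypothesis $\mathcal H_1$.** Let $c$ be the unit of $X_J$, and let $n_c$ be its size. Chebyshev's inequality gives $n_c\le\bar n$ with probability $1-o(1)$. The score $c^\top Y'$ has mean $\alpha\mu\sqrt{k_1}$ and variance at most $1$.

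Given the assignment, the sum of the parts $X_i''$ in the unit, divided by $\sqrt{n_c}$, is a standard Gaussian vector. Its correlation with $Y''$ is $\alpha/\sqrt{n_c}$. So $m_c^\top Y''$ has variance at most $1$ and mean $\alpha\mu\sqrt{k_2/n_c}$, which is at least $\tau_2+\zeta$ when $n_c\le\bar n$. Each threshold that is tested is therefore exceeded by at least $1$, with probability $1-o(1)$.

**Complexity.** Under both hypotheses $Y$ has law $\gamma$, so the expected number of selected units is at most $Ke^{-\tau_1^2/2}$. Reject if the actual number exceeds $\ln n$ times this bound. This adds $o(1)$ to $P_{\rm fn}$. The number of bits read is then at most
$$Ke^{-\tau_1^2/2}\ln n\cdot k_2\log_2q=n^{1-\alpha^2\sigma+o(1)} .$$

Finally, round the $d_0$ useful coordinates of the query down to multiples of $n^{-2}$, and reject if one of them exceeds $n$ in absolute value. All weights are nonnegative, so the scores can only decrease, and by less than $1$. The error bounds are preserved. The rounded query is sent in $O(d_0\log n)=n^{1-\sigma+o(1)}$ bits. ∎

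**Remark.** For fixed $\alpha$ and $\ell$, take a single unit, $\zeta=2$ and no rounding. Chebyshev's inequality gives $P_{\rm fn}\le1/4$, at the rate $(1+o(1))\,p(\sqrt\ell+\sqrt2)^2$ quoted in Section 5.3.

## 7 Conclusion

For Gaussian data, a membership test that tolerates noise cannot be both minimal in size and fast. In the regimes of Corollaries 1 and 2, partitioning the data and storing one quantized sum per unit gives the optimal trade-off between memory and communication. For memory probes, in the regime of Corollary 1 with $\sigma<\alpha^2$, its extra memory is optimal within a factor $\alpha^{-2}$.

We have not closed this factor, nor determined the exact trade-off for fixed $\alpha$ and $\sigma>\varphi/3$. Our bounds also concern the summary alone. They do not apply to an index that may consult the original vectors.

## References

[1] A. Iscen, T. Furon, V. Gripon, M. Rabbat, H. Jégou, "Memory vectors for similarity search in high-dimensional spaces," arXiv:1412.3328.

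[2] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.

[3] M. Dietzfelbinger, R. Pagh, "Succinct data structures for retrieval and approximate membership," *ICALP*, 2008.

[4] A. Kirsch, M. Mitzenmacher, "Distance-sensitive Bloom filters," *ALENEX*, 2006.

[5] M. Goswami, R. Pagh, F. Silvestri, J. Sivertsen, "Distance sensitive Bloom filters without false negatives," *SODA*, 2017.

[6] D. D. Biton, S. Hahiashvili, N. Keren, G. Einziger, R. Friedman, "CapCover Filter: Semantic approximate membership queries over embeddings," arXiv:2611.20132.

[7] M. Gheisari, T. Furon, L. Amsaleg, "Group membership verification with privacy: Sparse or dense?," arXiv:2002.10362.

[8] R. Panigrahy, K. Talwar, U. Wieder, "Lower bounds on near neighbor search via metric expansion," *FOCS*, 2010.

[9] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," *SODA*, 2017.

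[10] A. Gál, P. B. Miltersen, "The cell probe complexity of succinct data structures," *ICALP*, 2003.

[11] E. Erkip, T. M. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, 1998.

[12] R. Venkataramanan, T. Sarkar, S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, 2014.

[13] A. Becker, L. Ducas, N. Gama, T. Laarhoven, "New directions in nearest neighbor searching with applications to lattice sieving," *SODA*, 2016.

[14] A. Chakrabarti, O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[15] T. Vidick, "A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem," *Chicago J. Theor. Comput. Sci.*, 2012.

[16] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

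[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 9 and 11.
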